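\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Sharp Bounds on the Gain from Adaptive Execution with a Geometric Ornstein--Uhlenbeck Price Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far Kato's static liquidation strategies can be improved by observing the price. The trader is risk neutral and may only sell, the log-price is an Ornstein--Uhlenbeck process with mean-reversion speed $\beta$, and market impact on the log-price is linear. Let $T=\beta t$, where $t$ is the horizon. We show that no adaptive strategy earns more than $e^T$ times the expected proceeds of the best single block sale at a predetermined time. The factor $e^T$ is sharp for every horizon and order size, even against the best static strategy. Under Kato's assumption that the expected price decreases from the outset, the worst ratio of the adaptive to the static value, over all volatilities, initial prices and order sizes, is asymptotic to $c_*T^{\gamma}(\log T)^{\gamma/2}$ as $T\to\infty$. Here $\gamma=(\sqrt5-1)/2$ and $c_*$ is explicit. Without market impact the corresponding order is $T^{1/2}(\log T)^{1/4}$, so market impact raises the worst-case exponent. We also find the exponent for every power-law scaling of the order size.

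\medskip\noindent
Mathematics Subject Classification: 91G80, 93E20, 60G40.
\end{abstract}

\section{Introduction}

Two kinds of strategies have been used in the theory of optimal execution since Bertsimas and Lo~\cite{BL} and Almgren and Chriss~\cite{AC}. A static strategy is a schedule fixed before trading begins, whereas an adaptive strategy responds to the observed price. Static strategies are easier to compute, and in many risk-neutral models with a martingale price nothing is lost by using them. If the price is mean reverting, then its current level predicts its future movement, and one would like to know how much a static trader gives up.

Kato~\cite{Kato} studied a risk-neutral seller facing a geometric Ornstein--Uhlenbeck (OU) price and linear market impact (MI). For an initially overpriced security, he described the optimal static strategy when the holdings are either small or large. He left adaptive strategies for future work.

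The two classes have been compared in other models. Brigo and Piat~\cite{BP} examine two benchmark models and find a negligible difference except at extreme parameter values. Bellani et al.~\cite{BBDN} use the model of Lehalle and Neuman~\cite{LN}, in which an OU signal drives the price, and exhibit parameter values at which the difference is substantial. Several related adaptive problems have also been solved. Lorenz and Schied~\cite{LS} treat additive transient MI with a general drift, and Leung et al.~\cite{LLW} treat the timing of trades at a geometric OU price without MI. The closest to our setting is Becherer et al.~\cite{BBF}, who solve a discounted infinite-horizon liquidation problem with a controlled OU process by reflecting it at a free boundary. These works concern given parameter values. To our knowledge, the largest possible gain from adaptivity in Kato's model has not been determined, even without MI.

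In this paper we study the ratio of the adaptive value to the static value. Following Dean et al.~\cite{DGV}, we call it the adaptivity gap. Let $T$ be the horizon multiplied by the mean-reversion speed. Our first result is that the supremum of the gap over all volatilities and initial prices is exactly $e^T$, whatever the order size. The upper bound holds even if the static trader must sell in a single block.

We then impose Kato's assumption on the initial price and let $T\to\infty$, still taking the worst case over the volatility. For small holdings the worst gap has order $T^{1/2}(\log T)^{1/4}$, and for large holdings it is asymptotic to $e\sqrt{(\log T)/\pi}$. The overall worst case lies between these two ranges. It is asymptotic to $c_*T^\gamma(\log T)^{\gamma/2}$, where $\gamma=0.618\ldots$ is the reciprocal of the golden ratio and $c_*\approx0.243$. One might expect MI to reduce the advantage of an adaptive trader, since it limits the amount that can be sold during a price spike. In the worst case it does the opposite.

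We borrow two tools. The local martingale behind the bound $e^T$ is, after a time change, a mixture martingale of the type used by Robbins and Siegmund~\cite{RS}. The long-horizon estimates use barrier strategies, together with test functions that the OU generator maps to a constant. These are standard in ergodic harvesting (see Alvarez and Hening~\cite{AH}), and such a test function also underlies the maximal inequalities of Graversen and Peskir~\cite{GP}. We need finite-horizon versions that respect the inventory constraint and are uniform in the volatility, and we prove them in full. We do not use the explicit solutions in~\cite{Kato}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the results and explains the exponent $\gamma$, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{sec:app}.

\section{The Model}\label{sec:model}

We use the model of \cite{Kato} with zero initial cash. Let $B$ be a Brownian motion on a filtered probability space satisfying the usual conditions. A trader holds $\varphi>0$ shares and has horizon $t>0$. A strategy is a selling speed $(\zeta_r)_{0\le r\le t}$ with $\zeta_r\ge0$ and $\int_0^t\zeta_r\,dr\le\varphi$. The price is $S_r=e^{X_r}$, where
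\begin{equation}\label{eq:model}
dX_r=\sigma\,dB_r+\beta(F-X_r)\,dr-\alpha\zeta_r\,dr,\qquad X_0=\log s .
\end{equation}
Here $\beta,\sigma,s>0$, $F\in\mathbb R$, and $\alpha\ge0$ is the MI coefficient. A strategy is \emph{static} if it is deterministic, and \emph{adaptive} if it is progressively measurable and bounded. We set
\[
V=\sup_{\zeta\ \mathrm{static}}\E\Big[\int_0^tS_r\zeta_r\,dr\Big],\qquad
\hat V=\sup_{\zeta\ \mathrm{adaptive}}\E\Big[\int_0^tS_r\zeta_r\,dr\Big].
\]
The boundedness requirement follows \cite{Kato} and does not affect $\hat V$ (see Section~\ref{sec:reduction}). In particular, $V\le\hat V$.

The gap $\hat V/V$ depends only on the four numbers
\[
T=\beta t,\qquad a=\alpha\varphi,\qquad y=\frac{\sigma^2}{4\beta},\qquad z=\log s-F,
\]
and we denote it by $R=R(T,a,y,z)$. The number $a$ is the fall in the log-price caused by selling everything at once, and $2y$ is the stationary variance of the log-price. In the absence of trading, the expected price at time $r/\beta$ is $e^Fm(r)$, where
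\[
m(r)=\exp\big(ze^{-r}+y(1-e^{-2r})\big).
\]
Put $m^*=\max_{0\le r\le T}m(r)$. Selling all shares in an arbitrarily short interval at the best predetermined time yields, in the limit,
\[
V^{\mathrm b}=\frac{1-e^{-\alpha\varphi}}{\alpha}\,e^Fm^* .
\]
The fraction is read as $\varphi$ when $\alpha=0$.

\begin{rem}\label{rem:ranges}
The standing assumption in \cite{Kato} is $z>2y$, which makes $m$ decreasing. For $\sigma>0$, two ranges of holdings are treated there: $a\le z-2y$ (Theorems 1 and 2 of \cite{Kato}), and $a>\max\{z,1+\beta\}$ with $t\le1$ (Theorem 4 of \cite{Kato}). The second range is contained in $\{a\ge T\}$.
\end{rem}

\section{Main Results}\label{sec:main}

\subsection{The case of an arbitrary initial price}

\begin{theorem}\label{th:all}
For all values of the parameters,
\[
V^{\mathrm b}\le V\le\hat V\le e^{\beta t}\,V^{\mathrm b}.
\]
Moreover, for every $T>0$ and every $a\ge0$,
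\[
\sup_{y>0,\ z\in\mathbb R}R(T,a,y,z)=e^T .
\]
\end{theorem}

For example, suppose that the horizon is at most the half-life $(\log2)/\beta$ of the mean reversion. Then splitting the order and observing the price can together at most double the proceeds of one well-timed block sale. The factor $e^T$ is approached by a trader who waits until the log-price reaches $F+2y$ and then sells everything, with $y$ large and $z/(2y)$ slightly above $e^{-T}$.

These examples violate the assumption $z>2y$. In the rest of this section we impose that assumption and study
\[
G(T,a)=\sup\{R(T,a,y,z)\ ;\ y>0,\ z>2y\}.
\]

\subsection{The case of small $\varphi$}

The next theorem includes the case $a=0$ of no MI.

\begin{theorem}\label{th:small}
There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $T$.
\begin{itemize}
\item[\rm(i)] If $z>2y$ and $0\le a\le\max\{1,z-2y\}$, then $R(T,a,y,z)\le C\,T^{1/2}(\log T)^{1/4}$.
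\item[\rm(ii)] There is a $y=y(T)>0$ such that $R(T,a,y,2y+1)\ge c\,T^{1/2}(\log T)^{1/4}$ for all $a\in[0,1]$.
\end{itemize}
\end{theorem}

Hence $T^{1/2}(\log T)^{1/4}$ is the exact order of the worst gap, both without MI and over the first range in Remark~\ref{rem:ranges}.

\subsection{The case of large $\varphi$}

\begin{theorem}\label{th:large}
As $T\to\infty$, uniformly in $a\ge T$,
\[
G(T,a)\sim e\sqrt{\frac{\log T}{\pi}} .
\]
\end{theorem}

The examples in the proof have $z\sim2\log T$. For $t=1$, $a>1+T$ and large $T$, they lie in the second range in Remark~\ref{rem:ranges}. The constant is therefore sharp on that range as well.

\subsection{The case of general $\varphi$}

Let
\[
\gamma=\frac{\sqrt5-1}{2},\qquad
\kappa_*=\frac{\gamma^2}{1+\gamma^2}=\frac{5-\sqrt5}{10},\qquad
c_*=\gamma^{2-\gamma}\Big(\frac{\kappa_*}{\pi}\Big)^{\gamma/2}.
\]
The following is our main result for long horizons.

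\begin{theorem}\label{th:golden}
{\rm(i)} As $T\to\infty$,
\[
\sup_{a\ge0}G(T,a)\sim c_*\,T^{\gamma}(\log T)^{\gamma/2}.
\]
{\rm(ii)} For each $\kappa\in[0,1]$,
\[
\lim_{T\to\infty}\frac{\log G(T,T^\kappa)}{\log T}=\mathcal E(\kappa):=
\begin{cases}
(1+\kappa)/2,&0\le\kappa\le1/5,\\
2\sqrt{\kappa(1-\kappa)}-\kappa,&1/5\le\kappa\le1/2,\\
1-\kappa,&1/2\le\kappa\le1 .
\end{cases}
\]
\end{theorem}

By Theorems~\ref{th:small} and~\ref{th:large}, the limit in (ii) is $1/2$ for $\kappa<0$ and $0$ for $\kappa>1$. The function $\mathcal E$ increases from $1/2$ to its maximum $\gamma$ at $\kappa_*\approx0.276$, and then decreases to $0$.

The asymptotic value in (i) is reached with $y\sim\kappa_*\log T$, $z$ just above $2y$, and $a=\gamma e^y$. These parameters lie in neither of the ranges in Remark~\ref{rem:ranges}. The adaptive trader in this example sells just enough to keep the price below a fixed barrier, until the holdings run out.

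\subsection{Why does the golden ratio appear?}

We give an informal explanation, which the appendix makes precise. Take $F=0$, $\alpha=1$ and $z=\theta^2$, where $\theta=\sqrt{2y}$, and suppose that $1\ll a\ll T$.

A static trader has two sources of income. The high initial price yields about $e^{\theta^2}$ however large $a$ is, because MI limits the proceeds of a block. The remaining shares can be sold slowly at the stationary mean price $e^{\theta^2/2}$. Thus $V\approx e^{\theta^2}+ae^{\theta^2/2}$.

An adaptive trader who places a barrier $k$ standard deviations above the mean sells about $Te^{-k^2/2}$ shares, up to logarithmic factors. Each is sold at the price $e^{\theta k}$. Choosing $k$ so that this volume equals $a$ gives $\hat V\approx ae^{\theta k}$.

Additional shares therefore benefit the adaptive trader, while they are of little use to the static trader until $a\approx e^{\theta^2/2}$. At that point $\theta^2+k^2\approx2\log T$ and $\log R\approx\theta k-\theta^2/2$. The maximum of this quadratic form on the circle is $\gamma\log T$, because $\gamma$ is the largest eigenvalue of
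$\bigl(\begin{smallmatrix}-1&1\\1&0\end{smallmatrix}\bigr)$.

\begin{rem}\label{rem:fixed}
The extremal examples in Theorems~\ref{th:small}--\ref{th:golden} have $y$ of order $\log T$. Polynomial growth of the gap does require $y$ to grow. For fixed $y$ and large $T$, the supremum of $R$ over $a\ge0$ and $z>2y$ lies between two positive multiples of $\exp(2\sqrt{y\log T})$, with constants depending on $y$. This is proved in Section~\ref{sec:smalllarge}.
\end{rem}

\section{Concluding Remarks}\label{sec:concl}

In the geometric OU model with linear MI, the largest factor that a risk-neutral seller can lose by fixing a schedule in advance is $e^{\beta t}$. When $z>2y$, the worst factor grows only polynomially in $\beta t$, with exponent $(\sqrt5-1)/2$. Under that assumption, the gradual liquidation of very large holdings studied in \cite{Kato} loses a factor of order at most $\sqrt{\log(\beta t)}$. Observing the price matters most for holdings of intermediate size.

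We have not identified the leading constant in Theorem~\ref{th:small}. We also do not know whether $\hat V\le e^{\beta t}V$ remains true when $\alpha\zeta$ in (\ref{eq:model}) is replaced by a general convex MI function. Our proof passes through the block value $V^{\mathrm b}$ and uses linearity.

\appendix
\section{Appendix}\label{sec:app}

\subsection{Normalization and block trades}\label{sec:reduction}

Put $v=2y$ and $\theta=\sqrt v$. We measure time in units of $1/\beta$ and subtract $F$ from the log-price, keeping the symbols $X$ and $B$. Let $A$ be $\alpha$ times the cumulative sales. Then (\ref{eq:model}) becomes
\[
dX_r=-X_r\,dr+\sqrt{2v}\,dB_r-dA_r\quad(0\le r\le T),\qquad X_{0-}=z,\qquad A_T\le a .
\]
We have $X=Z-Y$, where $Z$ is the solution for $A=0$ and
\[
Y_r=\int_{[0,r]}e^{-(r-u)}dA_u=A_r-\int_0^re^{-(r-u)}A_u\,du\in[0,a].
\]
The generator of $Z$ is $\cL f=vf''-xf'$, and $\E[e^{Z_r}]=m(r)$. The variable $\sup_{r\le T}|Z_r|$ has all exponential moments.

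A \emph{generalized strategy} is an adapted, right-continuous, nondecreasing process $A$ with $A_{0-}=0$, $A_T\le a$, and no jump at $T$. Its expected proceeds are
\[
\Pi(A)=\E\Big[\int_0^Te^{X_r}dA^c_r+\sum_{0\le r<T}e^{X_{r-}}(1-e^{-\Delta A_r})\Big],
\]
where $A^c$ is the continuous part. It\^o's formula gives
\begin{equation}\label{eq:ito}
\Pi(A)=e^z-\E[e^{X_T}]+\E\Big[\int_0^Te^{X_r}(v-X_r)\,dr\Big].
\end{equation}
For $a>0$, let $J$ and $\hat J$ be the suprema of $\Pi$ over the static and the adaptive strategies of Section~\ref{sec:model}. Then $V=e^FJ/\alpha$, $\hat V=e^F\hat J/\alpha$, and $R=\hat J/J$. Since $e^x(v-x)\le e^{v-1}$, identity (\ref{eq:ito}) implies
\begin{equation}\label{eq:crudeup}
\hat J\le e^z+Te^{v-1}.
\end{equation}

\begin{lemma}\label{lem:general}
Every generalized strategy satisfies $\Pi(A)\le\hat J$. If $A$ is deterministic, then $\Pi(A)\le J$.
\end{lemma}

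\begin{proof}
Set $A_u=0$ for $u<0$ and $A^\delta_r=\delta^{-1}\int_{r-\delta}^rA_u\,du$. This is an adaptive strategy with speed at most $a/\delta$, and it is static if $A$ is deterministic. As $\delta\downarrow0$ we have $A^\delta_r\to A_{r-}$, and hence $X^\delta_r\to X_{r-}$, for every $r$. Moreover, $Z-a\le X^\delta\le Z$ and $X_{T-}=X_T$. Dominated convergence in (\ref{eq:ito}) gives $\Pi(A^\delta)\to\Pi(A)$.
\end{proof}

Let $U=\sup_\tau\E[e^{Z_\tau}]$, where $\tau$ ranges over stopping times with values in $[0,T]$.

\begin{lemma}\label{lem:stop}
If $\alpha=0$, then $V=\varphi e^Fm^*$ and $\hat V=\varphi e^FU$. If $a>0$, then
\[
(1-e^{-a})m^*\le J\le am^*,\qquad(1-e^{-a})U\le\hat J\le aU .
\]
Consequently,
\begin{equation}\label{eq:smalla}
\tfrac12R(T,0,y,z)\le R(T,a,y,z)\le2R(T,0,y,z),\qquad0\le a\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_q=\inf\{r\,;\,A_r>q\}\wedge T$. Then $\int_0^Te^{X_r}dA_r\le\int_0^ae^{Z_{\tau_q}}dq$, and $\tau_q$ is deterministic if $A$ is. This gives the upper bounds. For the lower bounds, apply Lemma~\ref{lem:general} to a block of size $a$ at time $\tau\wedge(T-\delta)$, and let $\delta\downarrow0$.

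When $\alpha=0$, the same time change applied to the cumulative sales gives the upper bounds. Selling at speed $\varphi/\delta$ from time $\tau\wedge(T-\delta)$ gives the lower bounds. Finally, $1-e^{-a}\ge a/2$ on $[0,1]$.
\end{proof}

Increasing $z$ by $\varepsilon$ multiplies every price by a factor in $[1,e^\varepsilon]$. Hence $R$ is continuous in $z$, and we may use $z=v$ when proving lower bounds for $G$.

For absolutely continuous $A$, the relation $dY=-Y\,dr+dA$ gives
\begin{equation}\label{eq:mu}
\mu_r:=\int_0^re^{-Y_u}dA_u=1-e^{-Y_r}+\int_0^rY_ue^{-Y_u}du\le\min\{a,\ 1+r/e\}.
\end{equation}
If $A$ is also deterministic, then $\Pi(A)=\int_0^Tm(r)\,d\mu_r$.

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{th:all}}

The inequalities $V^{\mathrm b}\le V\le\hat V$ follow from Lemmas~\ref{lem:general} and~\ref{lem:stop}. The remaining one rests on the next lemma.

\begin{lemma}\label{lem:mart}
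There is a positive continuous local martingale $M$ with $M_0=1$ such that $e^{Z_r}\le m^*e^rM_r$ for $0\le r\le T$.
\end{lemma}

\begin{proof}
Let $u_*$ maximize the concave function $zu-vu^2/2$ over $[e^{-T},1]$, and put $c_0=z-vu_*$. Then $c_0e^{-r}\le c_0u_*$ for $r\in[0,T]$, and
\[
\log m^*=c_0u_*+\frac{vu_*^2}{2}+\frac v2 .
\]
The process $\bar Z_r=Z_r-c_0e^{-r}$ has generator $\cL$ and starts from $vu_*$. Since $\cL e^{x^2/(2v)}=e^{x^2/(2v)}$,
\[
M_r=\exp\Big(\frac{\bar Z_r^2}{2v}-r-\frac{vu_*^2}{2}\Big)
\]
is a local martingale with $M_0=1$. Using $x\le x^2/(2v)+v/2$, we obtain
\[
Z_r\le\frac{\bar Z_r^2}{2v}+\frac v2+c_0u_*=\log M_r+r+\log m^* .\qedhere
\]
\end{proof}

Optional stopping gives $U\le e^Tm^*$, which is the upper bound for $\alpha=0$. For $a>0$, take an adaptive strategy and set $\Gamma_r=\int_0^re^{u-Y_u}dA_u$. We have $d(e^{r-Y_r})=e^r(1+Y_r)e^{-Y_r}dr-d\Gamma_r$ and $(1+Y)e^{-Y}\le1$. Thus, on every path,
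\[
\Gamma_T\le1-e^{T-Y_T}+\int_0^Te^r\,dr\le e^T(1-e^{-a})=:\bar\Gamma .
\]
By integration by parts, $M_r(\bar\Gamma-\Gamma_r)+\int_0^rM\,d\Gamma$ is a local martingale starting from $\bar\Gamma$. It is nonnegative, hence a supermartingale. Therefore
\[
\Pi(A)\le m^*\,\E\Big[\int_0^TM_r\,d\Gamma_r\Big]\le e^T(1-e^{-a})m^* ,
\]
that is, $\hat V\le e^TV^{\mathrm b}$.

We turn to sharpness. Fix $r_*\in(0,T)$, take $z=ve^{-r_*}$, and let $v\to\infty$. In the notation above, $u_*=e^{-r_*}$ and $c_0=0$. Let $\tau=\inf\{r\,;\,|Z_r|=v\}\wedge T$. The process $M$ is bounded up to $\tau$, so $dQ=M_\tau\,dP$ defines a probability measure. By Girsanov's theorem, $dZ=Z\,dr+\sqrt{2v}\,dB^Q$ up to $\tau$, where $B^Q$ is a $Q$-Brownian motion. Hence
\[
\frac{Z_r}{v}=e^{r-r_*}+\sqrt{\frac2v}\;e^r\int_0^re^{-u}dB^Q_u,\qquad r\le\tau .
\]
By Doob's inequality, the last term tends to zero in $Q$-probability, uniformly on $[0,T]$. It follows that $Q(Z_\tau=v,\ |\tau-r_*|<\varepsilon)\to1$ for each $\varepsilon>0$. On $\{Z_\tau=v\}$ we have $e^{Z_\tau}=m^*e^\tau M_\tau$. Therefore
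\begin{equation}\label{eq:Usharp}
U/m^*\ge\E^Q\big[e^\tau1_{\{Z_\tau=v\}}\big]\longrightarrow e^{r_*}.
\end{equation}

Now let $a>0$ and fix a small $\varepsilon>0$. The ratio $m(r)/m^*=\exp(-y(e^{-r}-u_*)^2)$ tends to zero uniformly on $\{|r-r_*|\ge\varepsilon\}$. Since $Y_{r_*+\varepsilon}\le Y_{r_*-\varepsilon}+a$, identity (\ref{eq:mu}) gives $\mu_{r_*+\varepsilon}-\mu_{r_*-\varepsilon}\le1-e^{-a}+2\varepsilon$ for every static strategy. Together with $\mu_T\le a$, this shows that $\limsup J/m^*\le1-e^{-a}$.

By (\ref{eq:Usharp}) and Lemma~\ref{lem:stop}, $\liminf R\ge e^{r_*}$ for every $a\ge0$. Letting $r_*\uparrow T$ completes the proof. \qed

\subsubsection{Estimates of the value functions}

From now on $z\ge v$, so that $m^*=e^z$ and $m(r)\ge e^y$. The letter $C$ denotes absolute constants that may change from line to line. We begin with the static value.

\begin{lemma}\label{lem:static}
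{\rm(i)} If $p,\xi\ge0$ and $p+\xi T\le a$, then $J\ge e^z(1-e^{-p})+e^y\xi e^{-\xi}(T-p)$. In particular,
\begin{equation}\label{eq:crudelow}
J\ge\tfrac17\big(e^z+\min\{a,T\}e^y\big),\qquad a,T\ge1 .
\end{equation}
{\rm(ii)} If $z=v$, then $J\le\big(1+\sqrt{2\pi/v}+ve^{-v/8}\big)e^v+\min\{a,T/e\}e^y$.
\end{lemma}

\begin{proof}
(i) Sell a block $p$ at time $0$, and afterwards sell at speed $\xi$. Then $Y_r\le pe^{-r}+\xi$, so $e^{-Y_r}\ge e^{-\xi}(1-pe^{-r})$. Integrate and apply Lemma~\ref{lem:general}. For (\ref{eq:crudelow}), take $p=1/2$ and $\xi=\min\{a,T\}/(2T)$.

(ii) The function $\tilde m=m-e^y$ decreases on $[0,\infty)$ from $e^v-e^y$ to $0$. By (\ref{eq:mu}), every static strategy satisfies
\begin{align*}
\Pi(A)&=e^y\mu_T-\int_0^\infty\mu_{r\wedge T}\,\tilde m'(r)\,dr\\
&\le e^y\big(1+\min\{a,T/e\}\big)+\tilde m(0)+\int_0^\infty\tilde m(r)\,dr .
\end{align*}
The substitution $u=e^{-r}$ gives
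\[
\int_0^\infty\tilde m(r)\,dr=e^v\int_0^1\frac{e^{-v(1-u)^2/2}-e^{-v/2}}{u}\,du .
\]
On $(0,1/2]$, the integrand is at most $ve^{-v/8}$ by the mean value theorem. The integral over $[1/2,1]$ is at most $2\int_0^\infty e^{-vx^2/2}dx=\sqrt{2\pi/v}$.
\end{proof}

Let $n$ and $N$ be the standard normal density and distribution function. Given $k\ge\theta$, we always write
\[
b=\theta k,\qquad D=T\theta\,n(k).
\]
The number $b$ is a barrier for the log-price, and $D$ approximates the volume that can be sold there. Since $u^2-k^2\le-k(k-u)$ on $[0,k]$,
\begin{equation}\label{eq:dawson}
\theta\int_0^ke^{(u^2-k^2)/2}du\le\frac{2\theta}{k}\le2 .
\end{equation}

\begin{lemma}\label{lem:lower}
If $z=v$, $k\ge\theta$ and $a\ge D$, then $\hat J\ge e^{b}\big(D-C\sqrt{1+D}\big)$.
\end{lemma}

\begin{proof}
Note that $0<z\le b$. Let $X$ be the OU process reflected downwards at $b$, so that
\[
dX=-X\,dr+\sqrt{2v}\,dB-dK,\qquad X\le b .
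\]
Here $K$ is continuous and nondecreasing, $K_0=0$, and $K$ increases only on $\{X=b\}$. Explicitly, $\int_0^re^udK_u=\max_{u\le r}e^u(Z_u-b)^+$. The generalized strategy $A=\min\{K,a\}$ makes all its sales at log-price $b$. Hence $\hat J\ge e^b\,\E[\min\{K_T,a\}]$.

Put $\ell=\theta n(k)/N(k)$, so that $D\le\ell T\le2D$. Since $\min\{K_T,a\}\ge D-|K_T-\ell T|$, it suffices to show that
\begin{equation}\label{eq:var}
\E[(K_T-\ell T)^2]\le C(1+\ell T).
\end{equation}
Define
\[
h(x)=\ell\int_{x/\theta}^k\frac{N(u)}{n(u)}\,du,\qquad x\le b .
\]
Then $h\ge0$, $h(b)=0$, $h'(b)=-1$ and $\cL h=-\ell$. Because $N/n$ is increasing, $|h'|\le1$ on $(-\infty,b]$ and $|h'|\le e^{-k^2/2}$ on $(-\infty,0]$. Also, $h(0)\le2$ by (\ref{eq:dawson}). Thus $h(x)\le2+e^{-k^2/2}|x|$.

It\^o's formula for $e^{2r}X_r^2$, in which the $dK$ term is nonpositive, gives $\E[X_r^2]\le v^2+v\le k^4+k^2$. Hence $\E[h(X_r)^2]\le C$ for all $r$.

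Let $I_r=\sqrt{2v}\int_0^rh'(X_u)\,dB_u$. Applying It\^o's formula to $h(X)$ and $h(X)^2$, and using $h(X)\,dK=0$, we obtain
\begin{align*}
K_T-\ell T&=h(X_T)-h(z)-I_T,\\
\E[I_T^2]&=\E[h(X_T)^2]-h(z)^2+2\ell\int_0^T\E[h(X_r)]\,dr\le C(1+\ell T).
\end{align*}
These imply (\ref{eq:var}).
\end{proof}

\begin{lemma}\label{lem:upper}
Let $k\ge\theta$, $\eta=\theta/k$ and $\chi=2N(k/4)-1$. Then
\[
\hat J\le\chi^{-2}\Big\{e^z+e^b\big(2+(1-\eta)a+\eta D\big)\Big\}+e^{b/4}\min\{a,\ 4+(v+2)T\}.
\]
\end{lemma}

\begin{proof}
Fix an adaptive strategy. Suppose that $f$ is $C^1$, piecewise $C^2$, nondecreasing and bounded below, and that $\cL f\le\rho$ for a constant $\rho\ge0$. It\^o's formula and localization give
\begin{equation}\label{eq:test}
\E\Big[\int_0^Tf'(X_r)\,dA_r\Big]\le f(z)-\inf f+\rho T .
\end{equation}
We apply this to two functions, one for sales above $b/4$ and one for sales below it.

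Let $\lambda=(1-\eta)e^b$ and $q(x)=(N(x/\theta)-N(-k))^+/(2N(k)-1)$. Define $f$ by $f(b)=0$ and
\[
f'(x)=\begin{cases}\eta e^b\,q(x)\,e^{(x^2-b^2)/(2v)},&x\le b,\\ e^x-\lambda,&x\ge b .\end{cases}
\]
Then $f'$ is continuous and nonnegative, and $f(z)\le e^z$. On $[-b,b]$ we have $q(x)+q(-x)=1$, so (\ref{eq:dawson}) gives $\inf f\ge-2e^b$. On $(-\infty,-b)$ we have $\cL f=0$, and on $(-b,b)$ we have $\cL f=\eta e^b\theta n(k)/(2N(k)-1)$. On $(b,\infty)$,
\[
\cL f(x)=e^x\big(v-x(1-\lambda e^{-x})\big)\le e^x(v-b\eta)=0 .
\]
Therefore (\ref{eq:test}) yields
\begin{equation}\label{eq:f}
\E\Big[\int_0^Tf'(X_r)\,dA_r\Big]\le e^z+2e^b+\chi^{-1}\eta De^b .
\end{equation}

By convexity of the exponential function and the identity $\eta/v=1/b$,
\[
1-\eta+\eta e^{(x^2-b^2)/(2v)}\ge e^{(x^2-b^2)/(2b)}\ge e^{x-b}.
\]
Since $q\ge\chi$ on $[b/4,b]$, it follows that
\begin{equation}\label{eq:pointwise}
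e^x\le\lambda+\chi^{-1}f'(x)+e^x1_{\{x<b/4\}},\qquad x\in\mathbb R .
\end{equation}

For the last term, let $g(x)=4/(1+e^{b/4-x})$. Then $0<g<4$ and $|g''|\le g'\le1$. Also $|x-b/4|\,g'(x)\le4/e<2$, so $\cL g\le v+2$. For $x\le b/4$ we have $g'(x)\ge e^{x-b/4}$. Applying (\ref{eq:test}) to $g$, and also using $A_T\le a$, we get
\[
\E\Big[\int_0^Te^{X_r}1_{\{X_r<b/4\}}dA_r\Big]\le e^{b/4}\min\{a,\ 4+(v+2)T\}.
\]
Integrating (\ref{eq:pointwise}) against $dA$ and using (\ref{eq:f}) proves the lemma.
\end{proof}

We now combine these estimates. Let
\[
L=\log T,\qquad\theta_0=\sqrt{(\log L)/2},\qquad\Theta_T=[\theta_0,\,2\sqrt L\,].
\]
Note that $\theta_0\to\infty$ as $T\to\infty$.

\begin{proposition}\label{prop:master}
There are numbers $\varepsilon_T\to0$ such that the following hold for all sufficiently large $T$, all $a\ge1$ and all $z\ge v$.
\begin{itemize}
\item[\rm(i)] If $\theta\le\theta_0$, then $R\le C(1+\theta)e^{\theta\sqrt{2L}}$. If in addition $a\ge T$, then $R\le7L^{1/4}$.
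\item[\rm(ii)] If $\theta\ge\theta_0$, let $k$ be the smallest number in $[\theta,\infty)$ for which $D\le a$. Then $D\le\min\{a,T\}$ and
\begin{equation}\label{eq:master}
\hat J\le4e^z+(1+\varepsilon_T)(1+2/a)\,De^{\theta k}.
\end{equation}
\item[\rm(iii)] If $\theta\ge2\sqrt L$, then $R\le C$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) If $a\ge T$, then (\ref{eq:crudeup}) and (\ref{eq:crudelow}) give $R\le7e^{\theta^2/2}$, which implies both claims. If $a\le T$, apply Lemma~\ref{lem:upper} with $k=\sqrt{2L}$. Then $D\le\theta$, so $\hat J\le C(e^z+(1+\theta)ae^{\theta k})$. Now use (\ref{eq:crudelow}).

(ii) We have $D\le T\theta n(\theta)\le T$. Apply Lemma~\ref{lem:upper}. Since $k\ge\theta_0$, we have $\chi\to1$ uniformly. Either $k=\theta$ or $D=a$, so $(1-\eta)a+\eta D=D$ in both cases.

If $D=a$, then $2e^b=(2/a)De^b$, and the last term in Lemma~\ref{lem:upper} is at most $e^{-3\theta_0^2/4}De^b$. If $k=\theta$, then $2e^b\le2e^z$ and $De^b=T\theta e^{v/2}/\sqrt{2\pi}$. In this case the last term is at most $\sqrt{2\pi}\,\theta^{-1}(v+6)e^{-v/4}De^b$, and the coefficient of $De^b$ tends to zero uniformly in $\theta\ge\theta_0$. This proves (\ref{eq:master}).

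(iii) Here $T\theta n(\theta)\le\theta e^{-\theta^2/4}\le1$. Thus $k=\theta$ in (ii), and $De^{\theta k}\le e^z$. Combine (\ref{eq:master}) with (\ref{eq:crudelow}).
\end{proof}

In particular, uniformly in $a\ge1$ and $z\ge v$,
\begin{align}
R&\le T^{o(1)}&&\text{if }\theta\notin\Theta_T,\label{eq:out}\\
R&\le C+\frac{C\,De^{\theta k}}{e^z+\min\{a,T\}e^y}&&\text{if }\theta\in\Theta_T,\label{eq:in}
\end{align}
where $k$ is as in Proposition~\ref{prop:master}(ii). We use this choice of $k$ in all upper bounds below.

\subsubsection{Proof of Theorems \ref{th:small}--\ref{th:large}}\label{sec:smalllarge}

\begin{proof}[Proof of Theorem \ref{th:small}]
(i) Let $a\ge1$ and $\theta\in\Theta_T$. Since $\theta k-\theta^2\le k^2/4$,
\[
De^{\theta k-v}\le De^{k^2/4}=\sqrt D\,\Big(\frac{T\theta}{\sqrt{2\pi}}\Big)^{1/2}\le\sqrt a\;T^{1/2}L^{1/4}.
\]
By (\ref{eq:out}) and (\ref{eq:in}), we obtain for every $\theta>0$
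\begin{equation}\label{eq:sqrt}
R\le C\big(1+\sqrt a\,e^{v-z}\big)T^{1/2}L^{1/4}.
\end{equation}
By (\ref{eq:smalla}), $R(T,a,y,z)\le4R(T,1,y,z)$ for $a\le1$, so (\ref{eq:sqrt}) holds for all $a\ge0$. If $a\le\max\{1,z-v\}$, then $\sqrt a\,e^{v-z}\le1$, which proves (i).

(ii) Fix an absolute constant $a_0$ so large that Lemma~\ref{lem:lower} gives $\hat J\ge a_0e^b/2$ when $a=D=a_0$. By Lemma~\ref{lem:stop} and the monotonicity of $U$ in $z$,
\begin{equation}\label{eq:Ulow}
U\ge\tfrac12e^{\theta k}\qquad\text{whenever } z\ge v,\ k\ge\theta\text{ and }T\theta n(k)=a_0 .
\end{equation}
Let $k$ be the largest solution of $T(k/2)n(k)=a_0$, and take $\theta=k/2$ and $z=v+1$. Then $k\sim\sqrt{2L}$. For $a\in[0,1]$, (\ref{eq:smalla}) and (\ref{eq:Ulow}) give
\[
R\ge\frac{e^{k^2/4}}{4e}=\frac1{4e}\Big(\frac{Tk}{2a_0\sqrt{2\pi}}\Big)^{1/2}\ge c\,T^{1/2}L^{1/4}.\qedhere
\]
\end{proof}

The same estimates prove Remark~\ref{rem:fixed}. The upper bound is Proposition~\ref{prop:master}(i) together with (\ref{eq:smalla}). For the lower bound, take $a=0$ and $z=v+1$, and use (\ref{eq:Ulow}) with $\theta$ fixed. In that case $k=\sqrt{2L}+o(1)$.

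\begin{proof}[Proof of Theorem \ref{th:large}]
Let $a\ge T$. For the upper bound, Proposition~\ref{prop:master}(i) allows us to assume $\theta\ge\theta_0$. Then $k=\theta$ in (\ref{eq:master}), so
\[
\hat J\le4e^z+(1+o(1))\frac{T\theta e^y}{\sqrt{2\pi}} .
\]
Lemma~\ref{lem:static}(i) with $p=\sqrt T$ and $\xi=1-1/\sqrt T$ gives $J\ge(1-o(1))(e^z+Te^{y-1})$. Both error terms depend only on $T$. Hence
\[
R\le C+(1+o(1))\frac{e}{\sqrt{2\pi}}\,\theta\min\{1,Te^{-\theta^2/2}\}.
\]
The function $\theta e^{-\theta^2/2}$ decreases on $[1,\infty)$, so $\theta\min\{1,Te^{-\theta^2/2}\}\le\sqrt{2L}$. This proves the upper bound.

For the lower bound, take $z=v$, $e^y=T/L$ and $k=\theta$. Then $\theta\sim\sqrt{2L}$, and $D=\theta L/\sqrt{2\pi}$ tends to infinity and is at most $a$. Lemma~\ref{lem:lower} gives $\hat J\ge(1-o(1))T\theta e^y/\sqrt{2\pi}$. Since $e^v=o(Te^y)$, Lemma~\ref{lem:static}(ii) gives $J\le(1+o(1))Te^{y-1}$. Thus $R\ge(1-o(1))e\sqrt{L/\pi}$, uniformly in $a\ge T$.
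\end{proof}

\subsubsection{Proof of Theorem \ref{th:golden}}

Lemmas~\ref{lem:static}(ii) and~\ref{lem:lower} show that
\begin{equation}\label{eq:Rlow}
R\ge(1-o(1))\frac{De^{\theta k}}{e^v+ae^y}\qquad\text{if } z=v,\ k\ge\theta\to\infty\text{ and }a\ge D\to\infty .
\end{equation}

(i) For $k\ge\theta$, put
\[
\nu=De^{-y}=\frac{T\theta}{\sqrt{2\pi}}\,e^{-(\theta^2+k^2)/2},\qquad
H=\frac{De^{\theta k}}{e^v+De^y}=\frac{\nu}{1+\nu}\,e^{\theta k-\theta^2/2}.
\]
Because $1/\gamma-\gamma=1$, we have the identity
\[
\theta k-\frac{\theta^2}{2}=\frac\gamma2(\theta^2+k^2)-\frac{(\theta-\gamma k)^2}{2\gamma}.
\]
It gives the factorization
\begin{equation}\label{eq:factor}
\frac{H}{T^\gamma L^{\gamma/2}}=\frac{\nu^{1-\gamma}}{1+\nu}\cdot\Big(\frac{\theta^2}{2\pi L}\Big)^{\gamma/2}\cdot\exp\Big(-\frac{(\theta-\gamma k)^2}{2\gamma}\Big).
\end{equation}
The first factor is largest at $\nu=(1-\gamma)/\gamma=\gamma$, where it equals $\gamma^{2-\gamma}$.

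For the lower bound, set $\theta=\gamma k$ and let $k$ be the largest solution of $\nu=\gamma$. Then $\theta^2+k^2\sim2L$, so $\theta^2\sim2\kappa_*L$. Take $z=v$ and $a=D=\gamma e^y$. By (\ref{eq:Rlow}) and (\ref{eq:factor}),
\[
R\ge(1-o(1))H=(c_*-o(1))\,T^\gamma L^{\gamma/2}.
\]

For the upper bound, it suffices to consider a sequence of parameters with $T\to\infty$, $z\ge v$ and $R\ge\frac12c_*T^\gamma L^{\gamma/2}$. Since $\gamma>1/2$, inequality (\ref{eq:sqrt}) forces $a\to\infty$. By (\ref{eq:out}), eventually $\theta\in\Theta_T$. Choose $k$ as in Proposition~\ref{prop:master}(ii). Since $D\le\min\{a,T\}$, (\ref{eq:in}) gives $R\le C+CH$. The left side of (\ref{eq:factor}) is therefore bounded away from zero.

Each of the three factors in (\ref{eq:factor}) is bounded above, so each is bounded away from zero. Thus $\nu$ stays in a compact subset of $(0,\infty)$, $\theta$ has order $\sqrt L$, and $\theta-\gamma k=O(1)$. The definition of $\nu$ now gives $\theta^2+k^2\sim2L$, and consequently
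\[
\theta^2\sim2\kappa_*L,\qquad D=\nu e^y=T^{\kappa_*+o(1)} .
\]
Apply Lemma~\ref{lem:static}(i) with $p=\sqrt D$ and $\xi=(D-\sqrt D)/T$. This choice is admissible because $D\le a$, and it yields $J\ge(1-o(1))(e^z+De^y)$. By (\ref{eq:master}), the fact that $a\to\infty$, and (\ref{eq:factor}),
\[
R\le C+(1+o(1))H\le(c_*+o(1))\,T^\gamma L^{\gamma/2}.
\]
This proves (i).

(ii) The cases $\kappa=0$ and $\kappa=1$ follow from Theorems~\ref{th:small} and~\ref{th:large}. Let $0<\kappa<1$, $a=T^\kappa$ and $\omega=\sqrt{1-\kappa}$. For $\theta\in\Theta_T$, write $\theta=x\sqrt{2L}$ and choose $k$ as in Proposition~\ref{prop:master}(ii). Uniformly on $\Theta_T$ we have $\log\theta=o(L)$, and hence $k=\sqrt{2L}\,(\max\{x,\omega\}+o(1))$. It follows that
\begin{align*}
\log(De^{\theta k})&=L\big(1+x^2-((\omega-x)^+)^2+o(1)\big),\\
\log(e^v+ae^y)&=L\big(x^2+\max\{x^2,\kappa\}+o(1)\big).
\end{align*}
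Therefore
\begin{equation}\label{eq:exponent}
\frac{De^{\theta k}}{e^v+ae^y}=T^{1-\psi(x)+o(1)},\qquad\psi(x)=((\omega-x)^+)^2+\max\{x^2,\kappa\}.
\end{equation}
The function $\psi$ is nonincreasing on $[0,\sqrt\kappa]$. To the right of $\sqrt\kappa$ it coincides with the convex function $((\omega-x)^+)^2+x^2$, whose minimum is at $\omega/2$. Hence $\psi$ attains its minimum over $[0,\infty)$ at
\[
x_*=\begin{cases}\omega/2,&\kappa\le1/5,\\ \sqrt\kappa,&1/5\le\kappa\le1/2,\\ \omega,&\kappa\ge1/2,\end{cases}
\]
where in the last case $\psi$ is constant on $[\omega,\sqrt\kappa]$. In each case $1-\psi(x_*)=\mathcal E(\kappa)$. The upper bound now follows from (\ref{eq:out}), (\ref{eq:in}) and (\ref{eq:exponent}).

For the lower bound, take $\theta=x_*\sqrt{2L}$ and $z=v$. Since $0<x_*\le\omega$, we have $\theta\in\Theta_T$ for large $T$, and $D=T^{\kappa+o(1)}\to\infty$. Thus (\ref{eq:Rlow}) and (\ref{eq:exponent}) give $R\ge T^{\mathcal E(\kappa)-o(1)}$. \qed

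\end{document}
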